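# The price of ranks in multivariate discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much is lost when a $d$-variate discriminant rule may use only the coordinatewise ranks of $N$ labelled observations. Classifiers are described in the scale in which the margins are uniform. For fixed $d$, any classifier whose boundary has $\delta$-neighbourhoods of probability $O(\delta)$ can be imitated by a rank rule at a cost $O(N^{-2/3})$ in the mean probability of error. For $d\ge2$ this order cannot be improved, even for known populations, when the difference of the weighted densities jumps across an oblique piece of smooth boundary and the densities satisfy a Hellinger continuity condition. In the Mammen–Tsybakov model with boundary smoothness above $d-1$, the minimax rate for rank rules is the classical rate plus $N^{-2/3}$. For linear boundaries, independent coordinates and bounded noise, it is $(d/N^2)^{1/3}$ when $2\le d\le N^{1/2}(\log N)^{-3/2}$, whereas rules linear in the ranks cannot improve on $N^{-1/2}$ already for $d=2$.

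**Keywords:** Rank discrimination; Unknown increasing transformation; Minimax rate; Margin condition; Data-dependent scores; Chaining

## 1. Introduction

We consider discriminant rules which see a multivariate learning sample only through its labels and the ranks in each coordinate. Rank methods in discrimination were put forward by Randles et al. (1978) and by Conover and Iman (1980), who introduced the Rank Linear Discriminant Function (RLDF). Ćwik and Mielniczuk (1995) studied a univariate kernel rule based on ranks. They drew attention to the situation in which the two populations are known up to an increasing transformation, and they used simulations to gauge the information lost by ranking. Their theory concerns the density estimate and leaves aside both the probability of error and the multivariate case. Our aim is to find the order of the loss in the probability of error for multivariate data.

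Consistent rules which are invariant under increasing transformations of the axes have long been known; see Gordon and Olshen (1978) and Devroye et al. (1996). Transformed normal populations were treated by Lin and Jeon (2003), Han et al. (2013), Zhao and Wegkamp (2014) and Mai and Zou (2015), who substitute estimated margins into a parametric rule. The information in ranks about a finite-dimensional parameter of a regular model was studied by Bickel and Ritov (1997) and Hoff et al. (2014). When the scale of measurement is known, minimax rates for the probability of error were found by Mammen and Tsybakov (1999), Tsybakov (2004) and Massart and Nédélec (2006), and they can be arbitrarily close to $N^{-1}$. To our knowledge, it has not been determined which of these rates survive ranking.

In Section 3 we show that a classifier with a regular boundary can be imitated from ranks at a cost $O(N^{-2/3})$, whatever the distribution of the labels. We also give a matching lower bound for individual pairs of populations with a sharp oblique boundary, and the corresponding exponents for softer boundaries. In Section 4 the classifier is unknown. For classifiers with regular boundaries, the usual chaining bound remains valid for ranks after adding $N^{-2/3}$. This yields the minimax rate for rank rules in the Mammen–Tsybakov model with boundary smoothness above $d-1$. Section 5 treats linear boundaries with independent coordinates in growing dimension, and shows that RLDF misses the optimal rate by a power of $N$.

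The exponent has a simple explanation. Normalized ranks differ from the values of the marginal distribution function by about $N^{-1/2}$ times a Brownian bridge. Describing this difference with accuracy $\delta$ takes about $1/(N\delta^2)$ bits. About $N\delta$ observations lie within $\delta$ of the boundary, and their labels carry information on the difference. The two numbers agree for $\delta=N^{-2/3}$. Accordingly, our rules use the labels to choose the scores assigned to the ranks.

The ingredients have known sources. Penalizing by description length follows Barron and Cover (1991), and chained bounds with empirical distances appear in Audibert and Bousquet (2007). Adaptive dyadic partitions go back to Birman and Solomjak (1967). For the cost of coding a Brownian path see Dereich and Scheutzow (2006). The lower bounds use the methods of Assouad and Fano (cf. Tsybakov (2009), Chapter 2).

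Two limitations should be kept in mind. All assumptions refer to the scale in which the margins are uniform, so a family of classifiers given in another scale has to be combined with a model for the margins. Also, our rules are defined by a finite search which is not claimed to be computationally efficient.

## 2. Definitions

Let $(X,Y)$ be a random pair with $X\in\mathbb R^d$ and $Y\in\{1,2\}$. Assume that the marginal distribution functions $H_1,\dots,H_d$ of $X$ are continuous. We call $U=(H_1(X_1),\dots,H_d(X_d))$ the vector of *grades* and denote by $P$ the law of $(U,Y)$. Each $U_j$ is uniform on $[0,1]$, and $X$ is almost surely a function of $U$.

A *classifier* is a Borel map $g:[0,1]^d\to\{1,2\}$. Put $\eta(u)=P(Y=1\mid U=u)$, fix a Bayes classifier $g^*$, and write

$$R(g)=P(g(U)\ne Y),\qquad D(g,g')=P(g(U)\ne g'(U)),$$

$$\mathcal E(g)=R(g)-R(g^*)=E\,|2\eta(U)-1|\,1\{g(U)\neq g^*(U)\}.$$

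A *rule* $\hat I$ classifies a new observation $Z$ using $N\ge8$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$. It is a *rank rule* if it depends only on the labels $Y^{(i)}$ and the coordinatewise ranks of $X^{(1)},\dots,X^{(N)},Z$. We write $e_N(\hat I,P)$ for the mean probability of error minus the Bayes probability of error when the data follow $P$.

If $T=(T_1,\dots,T_d)$ consists of increasing homeomorphisms of $[0,1]$, let $P^T$ be the law of $(T_1(U_1),\dots,T_d(U_d),Y)$. For a rank rule,

$$e_N(\hat I,P^T)=e_N(\hat I,P), \tag{2.1}$$

and likewise we may assume $X=U$ when analysing it. For a family $\mathcal P$ of laws put

$$e_N^{\rm rank}(\mathcal P)=\inf_{\hat I\text{ rank rule}}\ \sup_{P\in\mathcal P}e_N(\hat I,P).$$

Let $e_N^{\rm all}(\mathcal P)$ be the same quantity for arbitrary rules which observe the grades.

**Scores.** Let $m+1$ be the power of two in $(N/4,N/2]$, and let $n=N-m$. The first $m$ observations serve as a reference sample:

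$$r_j(t)=\#\{i\le m: X^{(i)}_j\le t\}.$$

Put $\delta_k=2^{-k}(m+1)^{-1/2}$. A *score function* is specified by

- an integer $k\ge0$;
- a partition of $\{0,\dots,m\}$ into consecutive blocks $I_1,\dots,I_v$, obtained by repeated halving;
- integers $z_1=0,z_2,\dots,z_v$ with $|z_{i+1}-z_i|\le1$.

It is given by

$$\tau(r)=\frac r{m+1}+\delta_kz_i,\qquad r\in I_i, \tag{2.2}$$

truncated to $[0,1]$, and its *length* is $\ell(\tau)=k+4v$. The three items have prefix codes of $k+1$, $2v-1$ and $2(v-1)$ bits, so $\sum_\tau e^{-\ell(\tau)}\le1$. Different specifications are counted separately. The length of a vector $\tau=(\tau_1,\dots,\tau_d)$ of score functions is the sum of their lengths. The vector $\tau^\circ$ with $k=0$ and $v=1$ in every coordinate gives the ordinary normalized ranks.

**Chains.** Let $\mathcal G$ be a countable family of classifiers with lengths $\ell(g)\geq 0$ such that $\sum_g e^{-\ell(g)}\le1$. A *candidate* is a function $f=g[\tau]$ of the form

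$$g[\tau](x)=g\big(\tau_1(r_1(x_1)),\dots,\tau_d(r_d(x_d))\big),\qquad \ell(f)=\ell(g)+\ell(\tau).$$

Let $R_n$ and $D_n$ be the empirical versions of $R$ and $D$ based on the last $n$ observations. A *chain* is a finite sequence $\mathbf f=(f_0,\dots,f_J)$ of candidates, $J\ge0$. Put

$$\Lambda_i=\log n+\sum_{l\le i}\ell(f_l),\qquad 
\Gamma_n(\mathbf f)=\sum_{i=1}^J\left\{\left(\frac{D_n(f_{i-1},f_i)\Lambda_i}{n}\right)^{1/2}+\frac{\Lambda_i}n\right\}.$$

**Rules.** Both of our rules minimize a criterion over chains and classify $Z$ by the last element of the minimizing chain. The rule $\hat I_g$ uses $\mathcal G=\{g\}$ with $\ell(g)=0$. It minimizes

$$R_n(f_J)+C_1\Gamma_n(\mathbf f) \tag{2.3}$$

over chains with $f_0=g[\tau^\circ]$. The rule $\hat I_{\mathcal G}$ has parameters $\beta\in[0,1]$ and $B\ge1$. It minimizes over all chains

$$R_n(f_J)+\operatorname{pen}(\mathbf f),\qquad \operatorname{pen}(\mathbf f)=C_2\left\{\left(\frac{B\Lambda_0}n\right)^{1/(2-\beta)}+\frac{\Lambda_0}n+\Gamma_n(\mathbf f)\right\}. \tag{2.4}$$

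The absolute constants $C_1,C_2$ are fixed in Lemma A.2. Only finitely many chains have a penalty below a given number, so the minima exist. Ties are broken by a fixed enumeration. Both rules are rank rules.

## 3. Known populations

For a classifier $g$, let $A_\delta(g)$ be the set of $u\in[0,1]^d$ such that $g(u')\ne g(u)$ for some $u'\in[0,1]^d$ with $\max_j|u'_j-u_j|<\delta$. We use the conditions

$$P(U\in A_\delta(g))\le L\delta\quad\text{for all }\delta>0, \tag{3.1}$$

$$E\,|2\eta(U)-1|\,1\{U\in A_\delta(g)\}\le L\delta^{1+\kappa}\quad\text{for all }\delta>0. \tag{3.2}$$

The first holds, for example, if $U$ has a bounded density and the boundary of $g$ lies in finitely many Lipschitz graphs. Put

$$s(\kappa)=(1+\kappa)\max\left\{\frac2{3+2\kappa},\frac12\right\},\qquad 0\le\kappa\le1 .$$

Thus $s(0)=2/3$, $s(1/2)=3/4$ and $s(1)=1$.

**Theorem 3.1** *If $g$ satisfies (3.1), the mean probability of error of $\hat I_g$ is at most*

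$$R(g)+CN^{-2/3}.$$

*If also (3.2) holds with $0\le\kappa\le1$, it is at most $R(g)+CN^{-s(\kappa)}$. The constant depends only on $d$, $L$ and $\kappa$.*

**Remark 1** In the first assertion nothing is assumed about $\eta$, the classifier $g$ need not be Bayes, and $U$ need not have a density. The rule uses neither $L$ nor $\kappa$.

For the lower bound, let $p_y$ be the Lebesgue density of $P(U\in\cdot\,,Y=y)$, assumed to exist, and put $\mathbf e=(1,0,\dots,0)$. The numbering of the coordinates is immaterial.

**Theorem 3.2** *Let $d\ge2$, $0\le\kappa\le1$ and $\nu=\min(1+2\kappa,2)$. Assume that near some $u^0\in(0,1)^d$ there is a $C^1$ function $\varphi$ with $\varphi(u^0)=0$, $\partial_1\varphi(u^0)\,\partial_2\varphi(u^0)\ne0$ and*

$$(p_1-p_2)\operatorname{sgn}\varphi\ge|\varphi|^\kappa/L\quad\text{a.e. near }u^0. \tag{3.3}$$

*Assume also that for some open interval $I_0\subset(0,1)$ containing $u^0_1$ and all $t>0$,*

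$$\sum_{y=1}^2\int_{\{u_1,\,u_1+t\in I_0\}}\left(\sqrt{p_y(u+t\mathbf e)}-\sqrt{p_y(u)}\right)^2du\le Lt^\nu. \tag{3.4}$$

*Then there is $c>0$ such that for all large $N$ and every rule $\hat I$, which may depend on $P$,*

$$\sup_T e_N(\hat I,P^T)\ge cN^{-s(\kappa)}.$$

Theorems 3.1 and 3.2 are proved in the Appendix.

**Corollary 1** *If $P$ satisfies the assumptions of Theorem 3.2 and $g^*$ satisfies (3.1) and (3.2) with the same $\kappa$, then*

$$e_N^{\rm rank}(\{P\})\asymp\inf_{\hat I}\sup_Te_N(\hat I,P^T)\asymp N^{-s(\kappa)},$$

*where the infimum is over all rules.*

*Proof* By (2.1) the second quantity does not exceed the first. Apply Theorem 3.1 with $g=g^*$, and Theorem 3.2. ∎

The assumptions hold, for instance, if $U$ is uniform on the cube and $\eta(u)=\frac12+\frac14\operatorname{sgn}(u_2-u_1)|u_2-u_1|^\kappa$ with $\kappa\ne1/2$.

**Remark 2** The condition on two partial derivatives matters. Suppose that $g^*$ thresholds a single coordinate and $|2\eta-1|$ is bounded away from zero. Minimizing the empirical error over thresholds placed at the observations is then a rank rule with excess error $O(N^{-1}\log N)$ (Massart and Nédélec (2006)). Thus the loss $N^{-2/3}$ at a jump is not visible in such a univariate problem.

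**Remark 3** Corollary 1 also holds for two samples of fixed sizes with proportions tending to $\pi=P(Y=1)$ and $1-\pi$, if randomized rules are allowed. By tossing a $\pi$-coin one extracts from them an i.i.d. sample of size $\lfloor N/2\rfloor$. Conversely, an i.i.d. sample of size $2N$ contains two such samples. Both constructions fail with exponentially small probability.

## 4. Choice of the classifier

We now let $P$ be unknown and assume the margin condition of Mammen and Tsybakov (1999) in the form

$$D(g,g^*)\le B\,\mathcal E(g)^\beta\quad\text{for every classifier }g. \tag{4.1}$$

For $\beta=0$ this is no restriction. It holds with $\beta=1$ if $|2\eta-1|\ge1/B$.

**Theorem 4.1** *Assume (4.1). Let $K\ge\log N$ and $K_i=4^iK$. Let $g_0,\dots,g_J\in\mathcal G$ satisfy (3.1) and $\ell(g_i)\le K_i$. Then*

$$e_N(\hat I_{\mathcal G},P)\le C\left\{\mathcal E(g_J)+\left(\frac KN\right)^{\frac1{2-\beta}}+\sum_{i=1}^J\left(\frac{D(g_{i-1},g_i)K_i}N\right)^{1/2}+\frac{K_J}N\right\}+CN^{-2/3}, \tag{4.2}$$

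*where $C$ depends only on $d$, $L$ and $B$.*

Theorem 4.1 is proved in the Appendix.

**Remark 4** If the grades are observed, one may take $\mathcal G$ itself as the set of candidates, and Lemma A.2 gives (4.2) without its last term. Thus, apart from constants, ranking adds a single term to the bound. This term depends on neither the size of $\mathcal G$ nor $\beta$.

Fix $d\ge2$, $\gamma>d-1$, $0<\beta\le1$, $L\ge2$ and $B\ge4$, and put $\rho=(d-1)/\gamma<1$. Let $\mathcal P$ consist of all laws $P$ of $(U,Y)$ such that

- $U$ has a density bounded by $L$;
- condition (4.1) holds;
- $\{g^*=1\}=\{u_d>b(u_1,\dots,u_{d-1})\}$ for some $b:[0,1]^{d-1}\to[0,1]$ whose Hölder norm of order $\gamma$ is at most $L$.

**Corollary 2** *With $\varepsilon_N=N^{-1/(2-\beta+\beta\rho)}$,*

$$e_N^{\rm all}(\mathcal P)\asymp\varepsilon_N,\qquad e_N^{\rm rank}(\mathcal P)\asymp\varepsilon_N+N^{-2/3}.$$

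The first relation is the rate of Mammen and Tsybakov (1999) and Tsybakov (2004). We include its short proof so that both relations refer to the same family.

*Proof* The set of admissible $b$ contains a $2^{-j}$-net in the supremum norm with log-cardinality at most $C2^{j\rho}$ (Kolmogorov and Tikhomirov (1961)). Let $\mathcal G$ be the union of the corresponding classifiers over $j\ge1$, with lengths $C'2^{j\rho}$ for a large $C'$. The boundaries are uniformly Lipschitz, so (3.1) holds with a common constant.

Take $K=\varepsilon_N^{-\beta\rho}$ and $N$ large. There are $g_i\in\mathcal G$ with $\ell(g_i)\le K_i$ and $D(g_i,g^*)\le CK_i^{-1/\rho}$. Let $J$ be the first index with $K_J\ge\varepsilon_N^{-\rho}$. Then $\mathcal E(g_J)\le C\varepsilon_N$ and $(K/N)^{1/(2-\beta)}=\varepsilon_N$. The sum in (4.2) is at most $C(K^{1-1/\rho}/N)^{1/2}=C\varepsilon_N$, and

$$K_J/N\le4\varepsilon_N^{1+(1-\beta)(1-\rho)}\le4\varepsilon_N.$$

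Theorem 4.1 and Remark 4 give both upper bounds.

Next let $U$ be uniform, $Y=g^*(U)$ and $b=1/4+u_1/2$. This law belongs to $\mathcal P$ and satisfies the assumptions of Theorem 3.2 with $\kappa=0$ for the coordinates $1$ and $d$. Hence $e_N^{\rm rank}(\mathcal P)\ge cN^{-2/3}$.

It remains to show that $e_N^{\rm all}(\mathcal P)\ge c\varepsilon_N$. Let $U$ be uniform and divide $[0,1]^{d-1}$ into cubes of side $h$. On each cube add to $b=1/2$ either nothing or a smooth bump of height $ch^\gamma$. Let $|2\eta-1|$ equal $a=h^{\gamma(1-\beta)/\beta}$ on $\{|u_d-1/2|\le h^\gamma\}$ and $1$ elsewhere. Write $D=D(g,g^*)$. We have $\mathcal E(g)\ge aD$ always, and $\mathcal E(g)\ge D/2$ if $D>4h^\gamma$. Therefore (4.1) holds with $B=4$.

Laws which differ in one bump have squared Hellinger distance at most $Ca^2h^{\gamma+d-1}$. This is below $1/(4N)$ for a suitable $h$ with $h^{\gamma/\beta}\asymp\varepsilon_N$. Assouad's argument, as at the end of the proof of Theorem 3.2, gives the lower bound $c\,ah^\gamma\asymp\varepsilon_N$. ∎

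**Remark 5** In this model ranking preserves the minimax rate if and only if $\beta(1-\rho)\le1/2$. For example, if $d=2$ and $\beta=1$, the rate $N^{-\gamma/(\gamma+1)}$ is attainable from ranks exactly when $\gamma\le2$.

## 5. Linear discrimination

We now allow the dimension to grow. For $B\ge1$, let $\mathcal L(d,B)$ be the family of laws for which $U$ is uniform on $[0,1]^d$, the set $\{g^*=1\}$ is a half-space $\{a\cdot u>b\}$, and $|2\eta-1|\ge1/B$.

**Theorem 5.1** *There are absolute constants $c,C,N_0>0$ such that for $N\ge N_0$ and $d\ge2$,*

$$e_N^{\rm rank}(\mathcal L(d,B))\le CB\left\{\left(\frac d{N^2}\right)^{1/3}+\frac{d\log N}N\right\}.$$

*If $2\le d\le\sqrt N$, there is $P\in\mathcal L(d,1)$ such that every rule satisfies*

$$\sup_Te_N(\hat I,P^T)\ge c\left(\frac d{N^2}\right)^{1/3}.$$

**Remark 6** For fixed $B$ and $2\le d\le N^{1/2}(\log N)^{-3/2}$, the minimax rate for rank rules is therefore $(d/N^2)^{1/3}$. For $d\ge\sqrt N$ the upper bound is of order $dN^{-1}\log N$, which is the familiar Vapnik–Chervonenkis bound for observed grades.

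The last result shows that scores cannot be replaced by normalized ranks, as is done in RLDF. Let $H_{Nj}$ be the empirical distribution function of the $j$-th coordinate in the whole learning sample.

**Theorem 5.2** *Let $U$ be uniform on $[0,1]^2$, and let $Y=1$ exactly when $U_2>U_1$. Suppose that $\hat I$ assigns $Z$ to the first population if and only if*

$$a_1H_{N1}(Z_1)+a_2H_{N2}(Z_2)>b,$$

*where $a_1,a_2,b$ are arbitrary measurable functions of the learning sample. Then $\liminf_N N^{1/2}e_N(\hat I,P)>0$.*

For the same law, the best rank rule has excess error of order $N^{-2/3}$ by Corollary 1. Theorems 5.1 and 5.2 are proved in the Appendix.

## Appendix

In the proofs of upper bounds we take $X=U$. The constants in the two lemmas are absolute. Let $\bar k$ be the largest $k$ with $\delta_k\ge N^{-2/3}$. Note that

$$4^k\asymp(N\delta_k^2)^{-1},\qquad 4^{\bar k}\asymp N^{1/3}.$$

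**Lemma A.1** *There is an event $\Omega$, determined by the first $m$ observations and of probability at least $1-CdN^{-2}$, on which there exist vectors of score functions $\tau^k$, $0\le k\le\bar k$, such that*

$$\max_j\sup_{0\le t\le1}|\tau^k_j(r_j(t))-t|<3\delta_k,\qquad E[\ell(\tau^k);\Omega]\le Cd\,4^k. \tag{A.1}$$

*Proof* Let $\Omega$ be the event that in every coordinate all $m+1$ spacings are at most $N^{-2/3}$. Its complement has probability at most $d(m+1)(1-N^{-2/3})^m\le CdN^{-2}$.

Fix a coordinate and $k\le\bar k$. Let $S_1<\dots<S_m$ be the order statistics, put $S_0=0$ and $S_{m+1}=1$, and let $W_r=S_r-r/(m+1)$. For a block $I=\{a,\dots,a+h-1\}$ put

$$\operatorname{osc}(I)=\max_{0\le r\le h}|W_{a+r}-W_a|.$$

Start from $\{0,\dots,m\}$ and halve a block whenever its oscillation exceeds $\delta_k$. On $\Omega$ a singleton has oscillation at most $\delta_k$, because both the spacing and $1/(m+1)$ lie in $[0,\delta_k]$. So the procedure ends with blocks $I_1,\dots,I_v$ of oscillation at most $\delta_k$.

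Let $a_i=\min I_i$ and $z_i=\lfloor W_{a_i}/\delta_k\rfloor$. Then $z_1=0$ and $|z_{i+1}-z_i|\le1$. The score function (2.2) satisfies $|\tau(r)-S_r|<2\delta_k$ for all $r$. Since $|S_{r_j(t)}-t|\le\delta_k$, the first assertion follows.

To bound $v$, write $S_r=G_r/G_{m+1}$, where the $G_r$ are partial sums of independent standard exponential variables. The vector $(S_r)$ is independent of $G_{m+1}$, and

$$G_{m+1}W_r=(G_r-r)-\frac r{m+1}(G_{m+1}-m-1).$$

Since $E(G_h-h)^4\le9h^2$, Doob's inequality gives

$$(m+1)^4E\max_{r\le h}W_r^4\le E\max_{r\le h}(G_{m+1}W_r)^4\le Ch^2 .$$

The spacings are exchangeable. Hence each of the $2^l$ dyadic blocks of size $h=2^{-l}(m+1)$ has oscillation above $\delta_k$ with probability at most $C16^k4^{-l}$. As $v-1$ is the number of halved blocks,

$$E[v-1;\Omega]\le\sum_{l\ge0}2^l\min(1,C16^k4^{-l})\le C4^k.$$

Summing over the coordinates completes the proof. ∎

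By (A.1), on $\Omega$ the candidate $g[\tau^k]$ differs from $g$ only on $A_{3\delta_k}(g)$. Let $\Gamma(\mathbf f)$ be defined as $\Gamma_n(\mathbf f)$ with $D$ in place of $D_n$.

**Lemma A.2** *The constants $C_1,C_2$ can be chosen so that, conditionally on the first $m$ observations, the following holds with probability at least $1-8/n$.*

*(a) The candidate $\hat f$ selected by (2.3) satisfies $R(\hat f)\le R(f_J)+C\,\Gamma(\mathbf f)$ for every chain with $f_0=g[\tau^\circ]$.*

*(b) Under (4.1), the candidate $\hat f$ selected by (2.4) satisfies, for every chain,*

$$\mathcal E(\hat f)\le3\mathcal E(f_J)+C\{(B\Lambda_0/n)^{1/(2-\beta)}+\Lambda_0/n+\Gamma(\mathbf f)\}.$$

*Proof* Conditionally, the candidates are fixed classifiers with $\sum e^{-\ell(f)}\le1$. Put $\Delta=R_n-R$. Let $f$ be a candidate, and let $f'$ be either a candidate or $g^*$, the latter being given length $0$. Write $x=\log n+\ell(f)+\ell(f')$. By Bernstein's inequality,

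$$\max\big\{|\Delta(f)-\Delta(f')|,\ |D_n(f,f')-D(f,f')|\big\}\le\left(\frac{2D(f,f')x}n\right)^{1/2}+\frac xn \tag{A.2}$$

fails with probability at most $4e^{-x}$. Thus it holds for all pairs with probability at least $1-8/n$. We work on this event.

From (A.2) we get $D\le2D_n+4x/n$ and $D_n\le2D+2x/n$. For the pair $(f_{i-1},f_i)$ of a chain we have $x\le\Lambda_i$. Hence $\Gamma$ and $\Gamma_n$ are within an absolute factor of each other. Summing (A.2) along the chain gives, for a suitable $C_1$,

$$|\Delta(f_J)-\Delta(f_0)|\le C_1\Gamma_n(\mathbf f). \tag{A.3}$$

In case (a) all chains share $f_0$. If $\hat{\mathbf f}$ is the minimizing chain, then

$$R(\hat f)\le R_n(\hat f)+C_1\Gamma_n(\hat{\mathbf f})-\Delta(f_0)\le R_n(f_J)+C_1\Gamma_n(\mathbf f)-\Delta(f_0)\le R(f_J)+2C_1\Gamma_n(\mathbf f).$$

For (b), apply (A.2) to $(f_0,g^*)$ and use

$$D(f_0,g^*)\le B\mathcal E(f_J)^\beta+\sum_{i=1}^JD(f_{i-1},f_i),\qquad\Lambda_0\le\Lambda_i .$$

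This gives

$$|\Delta(f_0)-\Delta(g^*)|\le\big(2\mathcal E(f_J)^\beta B\Lambda_0/n\big)^{1/2}+\sqrt2\,\Gamma(\mathbf f)+\Lambda_0/n .$$

For $t,z\ge0$ we have $(2t^\beta z)^{1/2}\le t/2+4z^{1/(2-\beta)}$, as is seen by treating the cases $t^{2-\beta}\ge8z$ and $t^{2-\beta}<8z$ separately. Together with (A.3) this yields, for a suitable $C_2$ and all chains,

$$|\Delta(f_J)-\Delta(g^*)|\le\tfrac12\mathcal E(f_J)+\operatorname{pen}(\mathbf f).$$

Consequently,

$$\tfrac12\mathcal E(\hat f)\le R_n(\hat f)-R_n(g^*)+\operatorname{pen}(\hat{\mathbf f})\le R_n(f_J)-R_n(g^*)+\operatorname{pen}(\mathbf f)\le\tfrac32\mathcal E(f_J)+2\operatorname{pen}(\mathbf f).$$

In both cases it remains to replace $\Gamma_n$ by $C\Gamma$. ∎

In the upper bounds below, the exceptional events of the two lemmas contribute $O(1/N)$ to the mean probability of error.

*Proof of Theorem 3.1.* For $\kappa=0$ condition (3.2) follows from (3.1), so it suffices to prove the second assertion. Put

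$$V=2\max_j\sup_t|r_j(t)/(m+1)-t|.$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $EV^2\le C/N$. The candidate $f_0=g[\tau^\circ]$ differs from $g$ only on $A_V(g)$.

If $\kappa\ge1/2$, apply Lemma A.2(a) to the chain $(f_0)$. By (3.2),

$$E R(f_0)-R(g)\le L\,EV^{1+\kappa}\le CN^{-(1+\kappa)/2},$$

as required.

If $\kappa<1/2$, let $k_*\le\bar k$ be the largest $k$ with $\delta_k\ge N^{-2/(3+2\kappa)}$, and write $\delta=\delta_{k_*}$. On $\Omega$, continue the chain by $f_{k+1}=g[\tau^k]$ for $0\le k\le k_*$. By (3.1) and (A.1),

$$E[D(f_k,f_{k+1});\Omega]\le C\delta_k,\qquad E[\Lambda_{k+1};\Omega]\le C(\log N+4^k).$$

The Cauchy–Schwarz inequality and summation of geometric series give

$$\begin{aligned}E[\Gamma(\mathbf f);\Omega]&\le C\sum_{k\le k_*}\left\{\left(\frac{\delta_k(\log N+4^k)}N\right)^{1/2}+\frac{\log N+4^k}N\right\}\\&\le C\left\{\frac{\sqrt{\log N}}{N^{3/4}}+\frac1{N\sqrt\delta}+\frac1{N^2\delta^2}\right\}.\end{aligned}$$

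The third term does not exceed the second, because $\delta\ge N^{-2/3}$. The second is at most $N^{-s(\kappa)}$. The first is of smaller order, because $s(\kappa)<3/4$. Finally, by (3.2),

$$R(f_{k_*+1})-R(g)\le L(3\delta)^{1+\kappa}\le CN^{-s(\kappa)}.$$

The assertion follows from Lemma A.2(a). ∎

*Proof of Theorem 3.2.* Near $u^0$ we have $c_0\le|\partial_1\varphi|,|\partial_2\varphi|\le1/c_0$ for some $c_0>0$. By the implicit function theorem, $\varphi$ vanishes on a graph $x_2=\omega(x_1,x'')$ interior to this neighbourhood. Here $x_1$ ranges over a closed interval $I\subset I_0$, and $x''=(x_3,\dots,x_d)$ over a box $Q$, which is absent if $d=2$.

Let $\delta=(\epsilon/N)^{2/(2+\nu)}$, with $\epsilon>0$ to be chosen. Divide $I$ into $M=\lceil\delta^{\nu/2-1}\rceil$ intervals $I_1,\dots,I_M$ of equal length $w$. Then $\delta/w\asymp\delta^{\nu/2}\to0$. Take a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Let $\psi_l$ be $\psi$ transferred affinely to $I_l$. For $\theta\in\{0,1\}^M$ put

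$$t_\theta(x)=x+\delta\sum_l\theta_l\psi_l(x).$$

For large $N$ we have $|t_\theta'-1|\le C\delta/w\le1/2$, and $t_\theta$ maps each $I_l$ onto itself. Let $P_\theta=P^T$ with $T=(t_\theta^{-1},\mathrm{id},\dots,\mathrm{id})$. Its densities are

$$p_y^\theta(x)=p_y(t_\theta(x_1),x_2,\dots,x_d)\,t_\theta'(x_1).$$

We first bound the distances between these laws. Write $t=t_{(1,\dots,1)}$, $\tilde x=(t(x_1),x_2,\dots,x_d)$ and $q_y=\sqrt{p_y}$. If $\theta$ and $\theta'$ differ only at $l$, the squared Hellinger distance between $P_\theta$ and $P_{\theta'}$ is

$$h_l^2=\sum_y\int_{\{x_1\in I_l\}}\big(q_y(\tilde x)\sqrt{t'(x_1)}-q_y(x)\big)^2dx .$$

Since $U_1$ is uniform,

$$\sum_lh_l^2\le2\int_I(t'-1)^2+2\sum_y\int_{\{x_1\in I\}}(q_y(\tilde x)-q_y(x))^2dx .$$

The first integral is at most $C\delta^2/w^2\le C\delta^\nu$. In the second, use

$$(q_y(\tilde x)-q_y(x))^2\le2(q_y(\tilde x)-q_y(x+z\mathbf e))^2+2(q_y(x+z\mathbf e)-q_y(x))^2$$

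and average over $z\in[0,\delta]$. The last square contributes at most $C\delta^\nu$ by (3.4). In the other square substitute $(\tilde x,z')$ for $(x,z)$, where $z'=x_1+z-t(x_1)\in[-\delta,\delta]$. The Jacobian is $t'\ge1/2$, so (3.4) again gives $C\delta^\nu$.

Thus $\sum_lh_l^2\le C\delta^\nu$. At least half of the indices $l$, which we call good, satisfy

$$h_l^2\le2C\delta^\nu/M\le2C\delta^{1+\nu/2}=2C\epsilon/N.$$

Take $\epsilon=1/(8C)$. For good $l$, the total variation distance between $P_\theta^N$ and $P_{\theta'}^N$ is at most $(Nh_l^2)^{1/2}\le1/2$.

We now bound the loss. Let $F_l$ be the set of $x$ such that $x_1$ lies in the middle third of $I_l$, $x''\in Q$, and

$$|x_2-\omega(x_1+\delta/2,x'')|\le c_0^2\delta/4 .$$

Its volume is at least $cw\delta$. On $F_l$ we have $|\varphi(x+\delta\mathbf e/2)|\le c_0\delta/4$. Hence $\varphi(x)$ and $\varphi(x+\delta\mathbf e)$ have opposite signs and moduli at least $c_0\delta/4$. Moreover, on $F_l$,

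$$(p_1^\theta-p_2^\theta)(x)=(p_1-p_2)(x+\theta_l\delta\mathbf e).$$

By (3.3), this difference has modulus at least $c\delta^\kappa$ and changes sign with $\theta_l$.

It follows that for good $l$ and almost all $x\in F_l$, the probabilities that $\hat I$ departs from the Bayes decision at $x$ under $P_\theta$ and under $P_{\theta'}$ sum to at least $1/2$. Integrating over $F_l$, summing over good $l$ and averaging over $\theta$, we obtain

$$2^{-M}\sum_\theta e_N(\hat I,P_\theta)\ge cMw\,\delta^{1+\kappa}\ge c'N^{-s(\kappa)}.\qquad∎$$

*Proof of Theorem 4.1.* Let $J'$ be the first index $i\ge J$ with $K_i\ge4^{\bar k}$, and put $g_i=g_J$ for $J<i\le J'$. Then $K_{J'}\le K_J+CN^{1/3}$. Let $k_i$ be the largest $k\le\bar k$ with $4^k\le K_i$. On $\Omega$ consider the chain $f_i=g_i[\tau^{k_i}]$, $0\le i\le J'$.

Put $\sigma_i=(NK_i)^{-1/2}+N^{-2/3}$. We have $\delta_{k_i}\le C\sigma_i$, $\sigma_{i-1}\le2\sigma_i$ and $\sigma_{J'}\le CN^{-2/3}$. By (3.1) and (A.1),

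$$D(f_{i-1},f_i)\le D(g_{i-1},g_i)+C\sigma_i,\qquad\mathcal E(f_{J'})\le\mathcal E(g_J)+CN^{-2/3},\qquad E[\Lambda_i;\Omega]\le CK_i .$$

Insert these bounds in Lemma A.2(b) and apply Jensen's inequality. Besides the terms listed in (4.2), we get a constant multiple of

$$\frac{K_{J'}}N+\sum_{i\le J'}\left(\frac{\sigma_iK_i}N\right)^{1/2}.$$

The product $\sigma_iK_i$ at least doubles at each step. So the sum is at most $C(\sigma_{J'}K_{J'}/N)^{1/2}\le C(\sigma_{J'}+K_{J'}/N)$. The whole expression is therefore at most $C(K_J/N+N^{-2/3})$. ∎

*Proof of Theorem 5.1, upper bound.* We may assume $d\le N$, $|a|=1$ in the Euclidean norm, and $|b|\le d$. Let $\mathcal G$ consist of the half-spaces $\{a'\cdot u>b'\}$ with $a'\in[-1,1]^d$ and $|b'|\le2d$, all coefficients being multiples of $N^{-2}$. Give each the length $\log|\mathcal G|\le Cd\log N$, and use $\hat I_{\mathcal G}$ with $\beta=1$.

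Let $k$ be the largest integer with $\delta_k\ge(d/N^2)^{1/3}$, or $k=0$ if there is none. Then $k\le\bar k$ and

$$\delta_k\le2(d/N^2)^{1/3},\qquad d4^k/N\le d/N+4(d/N^2)^{1/3}. \tag{A.4}$$

Condition on a reference sample in $\Omega$ and write

$$\tau_j^k(r_j(t))-t=\mu_j+\zeta_j(t),\qquad\int_0^1\zeta_j=0.$$

Here $|\mu_j|\le1$ and $|\zeta_j|\le6\delta_k$. Obtain $g\in\mathcal G$ by rounding $a$ and $b+\sum a_j\mu_j$, and put $f_0=g[\tau^k]$. If $f_0(U)\ne g^*(U)$, then

$$|a\cdot U-b|\le\Big|\sum_ja_j\zeta_j(U_j)\Big|+2/N .$$

Let $j_0$ be the first index with $a_1^2+\dots+a_{j_0}^2\ge1/2$. Let $V_-$ and $V_+$ be the parts of the last sum with $j<j_0$ and $j>j_0$. The displayed inequality implies

$$|a\cdot U-b|\le3\max\{|V_-|,\ |V_+|,\ 6\delta_k+2/N\}.$$

By the theorem of Ball (1986), a linear form in independent uniform variables on $[0,1]$ with coefficient vector $v$ has density at most $\sqrt2/|v|$. Hence $a\cdot U$ has density at most $2$ conditionally on $(U_j)_{j<j_0}$, and also conditionally on $(U_j)_{j>j_0}$. The terms of $V_\pm$ are independent and centred, so $E|V_\pm|\le6\delta_k$. Therefore

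$$\mathcal E(f_0)\le D(f_0,g^*)\le12\,(E|V_-|+E|V_+|+6\delta_k+2/N)\le C(\delta_k+1/N).$$

Also $E[\Lambda_0;\Omega]\le Cd(\log N+4^k)$. Lemma A.2(b) for the chain $(f_0)$, together with (A.4), gives the bound. ∎

*Proof of Theorem 5.1, lower bound.* Put $p=d-1$ and $x'=(x_1,\dots,x_p)$. Let $P$ be the law under which $U$ is uniform and $Y=1$ exactly when $U_d>b_0(U')$, where

$$b_0(x')=\tfrac12+\lambda p^{-1/2}\sum_{j\le p}(x_j-\tfrac12).$$

The absolute constant $\lambda\in(0,1]$ is chosen below.

Take a smooth $\psi$ supported in $(0,1)$ with $|\psi|\le1$, $\int\psi=0$ and $\int\psi^2=\sigma^2>0$. For a small absolute constant $\epsilon$, let

$$M=\lceil(N/p^2)^{1/3}\rceil,\qquad\delta=\epsilon(NM)^{-1/2}.$$

Since $p^2\le N$, we have $\delta\asymp\epsilon(d/N^2)^{1/3}$, $N^{1/3}\le pM\le2\sqrt N$ and $N\delta\le\epsilon pM$. For $\theta\in\{-1,1\}^{p\times M}$ put

$$\xi_j(x)=\sum_{l=1}^M\theta_{jl}\psi(Mx-l+1),\qquad t_j(x)=x+\delta\xi_j(x).$$

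For small $\epsilon$ the $t_j$ are increasing diffeomorphisms of $[0,1]$. Let $P_\theta=P^T$ with $T=(t_1^{-1},\dots,t_p^{-1},\mathrm{id})$. Under $P_\theta$, the vector $X'$ has density $q_\theta=\prod_jt_j'(x_j)$, and $X_d$ is uniform and independent of it. Further, $Y=1$ exactly when

$$X_d>b_\theta(X')=b_0(X')+\delta V_\theta(X'),\qquad V_\theta(x')=\lambda p^{-1/2}\sum_j\xi_j(x_j).$$

We bound the Kullback–Leibler divergence of $P_\theta$ from a fixed law $Q$. Under $Q$, let $X$ be uniform, and let $Y$ differ from the Bayes decision $g^*(X)$ of $P$ with probability $e^{-z}/2$, where $z=|X_d-b_0(X')|/\delta$. The divergence equals

$$\int q_\theta\log q_\theta+E_\theta[-\log Q(Y\mid X)].$$

The first term is at most $\sum_j\int(t_j'-1)^2\le C\epsilon^2pM/N$. In the second, the integrand is at most $e^{-z}$ when $Y=g^*(X)$. Otherwise $X_d$ lies between $b_0$ and $b_\theta$, and the integrand equals $\log2+z$. Integrating over $X_d$ bounds the second term by

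$$2\delta+\delta E_\theta(|V_\theta|+V_\theta^2)\le4\delta .$$

Here we used that under $P_\theta$ the $\xi_j(X_j)$ are independent, bounded by $1$, and have mean $\int\xi_j(1+\delta\xi_j')=0$. Thus

$$N\,\mathrm{KL}(P_\theta,Q)\le C\epsilon pM. \tag{A.5}$$

By the Varshamov–Gilbert bound there is a set $\Theta$ of at least $2^{pM/8}$ vectors, any two of which differ in at least $pM/8$ places. Take $\theta\ne\theta'$ in $\Theta$ and put $V=V_\theta-V_{\theta'}$. Under Lebesgue measure, $V$ is a sum of $p$ independent centred terms bounded by $2\lambda p^{-1/2}$, and

$$\int V^2\ge\lambda^2\sigma^2/2,\qquad\int V^4\le48\lambda^4.$$

By the Paley–Zygmund inequality, $|V|\ge\lambda\sigma/2$ on a set of measure at least $c_1=\sigma^4/768$.

Using Chebyshev's inequality, choose $\lambda$ so that $\{|b_0-1/2|>1/4\}$ has measure at most $c_1/4$. For small $\epsilon$, Pinsker's inequality shows that $\{q_\theta<1/2\}$ and $\{q_{\theta'}<1/2\}$ each have measure at most $c_1/8$. Also $\delta|V_\theta|$ and $\delta|V_{\theta'}|$ are at most $\delta\sqrt p\le1/4$.

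So on a set of $x'$ of measure at least $c_1/2$, both densities are at least $1/2$, and $b_\theta,b_{\theta'}$ lie in $[0,1]$ at distance at least $\delta\lambda\sigma/2$. Between these boundaries the two laws give opposite labels. Hence the error probabilities of any classifier under $P_\theta$ and $P_{\theta'}$ sum to at least $2c_2\delta$, where $c_2=c_1\lambda\sigma/16$.

A classifier can therefore have error below $c_2\delta$ for at most one $\theta\in\Theta$, and in this way a rule defines an estimator of $\theta$. By Fano's inequality and (A.5), this estimator is wrong with average probability at least

$$1-\frac{C\epsilon pM+\log2}{(pM/8)\log2}\ge\frac12$$

for small $\epsilon$ and $N\ge N_0$. The Bayes errors vanish, so $\max_\theta e_N(\hat I,P_\theta)\ge c_2\delta/2$. ∎

*Proof of Theorem 5.2.* A constant decision has error $1/2$, so we may assume $a_1^2+a_2^2=1$. Put

$$F(u,v)=a_1H_{N1}(u)+a_2H_{N2}(v)-b,\qquad B_{Nj}(u)=\sqrt N(H_{Nj}(u)-u).$$

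Fix $\epsilon>0$ and let $t=\epsilon N^{-1/2}$. By asymptotic equicontinuity of the empirical process, with probability tending to one we have $H_{N2}(u+t)-H_{N2}(u-t)\le3t$ for all $u\in[t,1-t]$.

Suppose that this holds and that the conditional probability of error is at most $\epsilon^2N^{-1/2}$. If the decision is constant on $\{u\}\times[u-t,u+t]$, it is wrong on a segment of length $t$. Such $u\in[t,1-t]$ therefore form a set of measure at most $\epsilon$. For the remaining $u\in[t,1-t]$, the function $F(u,\cdot)$ takes both a positive and a nonpositive value on $[u-t,u+t]$, so $|F(u,u)|\le3t$. It follows that $\Psi(B_{N1},B_{N2})\le5\epsilon$, where

$$\Psi(B_1,B_2)=\inf\int_0^1\min\{1,|\alpha_0+\alpha_1u+a_1B_1(u)+a_2B_2(u)|\}\,du$$

and the infimum is over real $\alpha_0,\alpha_1$ and unit vectors $(a_1,a_2)$.

The functional $\Psi$ is Lipschitz in the supremum norm. By Donsker's theorem, $\Psi(B_{N1},B_{N2})$ converges in law to $\Psi(B_1,B_2)$ for independent Brownian bridges $B_1,B_2$. The integral tends to $1$ as $|\alpha_0|+|\alpha_1|\to\infty$. Hence $\Psi(B_1,B_2)=0$ would make $1,u,B_1,B_2$ linearly dependent, which has probability zero.

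Choose $\epsilon$ so that $\Psi(B_1,B_2)\le5\epsilon$ has probability less than $1/2$. For large $N$, the conditional probability of error then exceeds $\epsilon^2N^{-1/2}$ with probability at least $1/2$. ∎
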